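# The Optimal Order of Convergence for Scalar Resource Allocation over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies resource allocation on a fixed, synchronous network of $n$ nodes. The variables are scalar, the second derivatives of the costs lie between known positive bounds with ratio $\kappa$, and each node evaluates one derivative per round. Ghadimi, Johansson and Shames obtained local linear convergence for this problem with the heavy-ball method. We give a feasible multi-step method that converges globally and is superlinear on every instance, using a spanning tree and three numbers per message. If the derivatives of orders $3,\dots,p+1$ also have a known bound, with $p\ge2$, the best order of convergence per round on a graph of diameter $D$ is exactly the root $\nu>1$ of $\nu^{-D}+\dots+\nu^{-D-p+1}=1$. Without this extra bound, the best uniform convergence factor is $\exp(-(1+o(1))\ln D/D)$ as $D\to\infty$, on paths for every fixed $\kappa>1$ and on all graphs for $\kappa\ge n+1$. The lower bounds cover all deterministic methods when the nodes share the same bounds and $\kappa>1$. On general graphs, the matching upper bounds use messages that grow with $n$.**

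## I. Introduction

Dividing a fixed budget among the nodes of a network is a basic problem in distributed optimization. In the classical schemes [3], [4], neighbors trade resources according to their marginal costs. Ghadimi, Johansson and Shames [1], [2] added a heavy-ball term. Their main result, Theorems 1 and 2 of [1], gives local linear convergence and the best step sizes for that iteration.

Later work has taken two directions. The first refines momentum methods. The accelerated heavy ball can fail globally, even in one dimension [5], [6], whereas Nesterov's method gives global guarantees for resource allocation [7]. The methods of [8], [9] improve the constants. All these rates deteriorate with the square root of a condition number. For high-dimensional variables this is unavoidable among methods confined to spans of local gradients [10], [11], and the lower bound of [10] is also proportional to $D\ln(1/\varepsilon)$. These lower bounds do not cover the scalar problem of [1].

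The second direction aggregates information over the whole network. Bisection on the price gains one bit per aggregation [12], and Newton's method with flooding converges superlinearly using second derivatives [13]. We know of no result that identifies the best possible rate for scalar allocation when each node evaluates one derivative per round.

This paper addresses that question. We keep the problem, the gradient information and the budget feasibility of [1], but replace its linear update. Under the assumptions of [1], local linear convergence becomes global superlinear convergence. For smoother costs with known derivative bounds, we find the optimal order on every graph. We also find the leading term of the best uniform linear rate on long paths, and on all graphs of large diameter when $\kappa\ge n+1$. The price is a spanning tree, more memory and, for exact optimality on general graphs, longer messages.

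Several ideas come from elsewhere. Gaining a factor $\ln D$ by pipelining queries is the idea behind distributed selection [14], and Section IV adapts selection in sorted lists [15]. Inverse interpolation is classical [16], as are limits on the order of root-finding [17] and search with delayed answers [19]. Secant-bisection hybrids and Gaussian lower bounds appear in [18]. In our setting no single decision-maker exists: each node sees its own measurements at once and those of others late. The lower bounds must handle this asymmetry, and the upper bounds must keep every evaluation point feasible.

Section II fixes the model and Section III presents the methods. Section IV treats loose Hessian bounds, and Section V proves the lower bounds. Section VI gives a further application and Section VII concludes.

## II. Preliminaries

The network is a connected undirected graph with $n\ge2$ nodes and diameter $D$. Arithmetic is exact.

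### A. The Allocation Problem

We consider

$$\min_{x\in\mathbb R^n}\ \sum_i f_i(x_i)\quad\text{subject to}\quad\sum_i x_i=x_{tot},\tag{1}$$

where each $f_i$ is twice differentiable and, for known constants,

$$0<L_i\le f_i''\le U_i.\tag{2}$$

Put $L=\min_iL_i$, $U=\max_iU_i$, $\kappa=\max_iU_i/L_i$ and $S=\sum_i1/L_i$. We call $f_i'(x_i)$ the *price* at node $i$ and write $\phi_i=(f_i')^{-1}$. The solution is $x_i^\star=\phi_i(\mu^\star)$ for a common price $\mu^\star$.

A *bracket* is a feasible allocation $y$ together with an interval $[\mu^-,\mu^+]$ containing all prices $f_i'(y_i)$. Its width is $P=\mu^+-\mu^-$. The differences $y_i-x_i^\star$ sum to zero, so they cannot all have the same strict sign. Hence

$$\mu^\star\in[\mu^-,\mu^+],\qquad|y_i-x_i^\star|\le P/L_i.\tag{3}$$

The feasible starting point $x_0$ gives a bracket of width $r_0=\max_if_i'(x_{i,0})-\min_if_i'(x_{i,0})$.

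### B. Multi-step Methods on a Network

The iteration of [1] is

$$x_{k+1}=x_k-\alpha W\nabla f(x_k)+\beta(x_k-x_{k-1}),\tag{4}$$

where $W$ is a weight matrix such as the graph Laplacian. With $H=\nabla^2f(x^\star)$, its best local asymptotic factor is

$$q^\star=\frac{\sqrt{\lambda_n(WH)}-\sqrt{\lambda_2(WH)}}{\sqrt{\lambda_n(WH)}+\sqrt{\lambda_2(WH)}}.\tag{5}$$

We allow any update with the same access to information. In round $k$, node $i$ holds $x_{i,k}$, measures $g_{i,k}=f_i'(x_{i,k})$, exchanges messages with its neighbors and chooses $x_{i,k+1}$. Formally, a *method* specifies each $x_{i,k}$ as a Borel function of the measurements

$$g_{j,t},\qquad t\le k-\max\{1,\operatorname{dist}(i,j)\}.\tag{6}$$

These functions may depend on the graph, $x_0$, $x_{tot}$ and the known bounds. A method is *feasible* if every $x_k$ meets the budget.

### C. Aggregation and Probing

Aggregation has *latency* $\tau$ if the sum, maximum or minimum of numbers submitted in round $t$ is known to all nodes in time to choose $x_{t+\tau}$. Flooding gives $\tau=D$, with up to $n$ labeled numbers per message for each quantity.

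A spanning tree gives $\tau$ equal to its diameter, with one number per message for each quantity. For a tree edge $u\to v$, let $h$ be the largest distance from $u$ to a node on its side of the edge. Node $u$ sends $v$ the aggregate of that side in round $t+h\le t+\tau-1$. A breadth-first tree has $\tau\le2D$.

Nodes can also evaluate derivatives away from a feasible point $y$ without violating the budget. Two-color a spanning tree and let each node choose a tree neighbor as its partner. In alternate rounds, the nodes of one color move to points $\xi_i$ of their choice. Each announces $\xi_i-y_i$ one round ahead, and its partner absorbs the opposite amount. Every node thus gets one *probe* per two rounds, and

$$\|x_k-y\|_1\le2\sum_i|\xi_i-y_i|.\tag{7}$$

## III. Accelerated Resource Allocation

### A. Global and Superlinear Convergence

The method alternates two kinds of cycle, each turning one bracket into another. Rounds within a cycle are counted from zero. The nodes hold $y$ in round zero and whenever they wait. If $P=0$, then $y=x^\star$ and they stop. Fix an integer $m\ge4$ and let $B=\lceil\log_2(\kappa m)\rceil$.

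*Search cycle.* Let $\mu_l=\mu^-+lP/m$ for $l=0,\dots,m$.

1. For each $l$ in turn, node $i$ uses $B$ probes to bisect for $\phi_i(\mu_l)$ in $[y_i-P/L_i,\,y_i+P/L_i]$. Let $z_{i,l}$ be the final midpoint. Replace $z_{i,0}$ by $\min\{z_{i,0},y_i\}$ and $z_{i,m}$ by $\max\{z_{i,m},y_i\}$.
2. The sum $Z_l=\sum_iz_{i,l}$ is submitted in round $2(l+1)B$.
3. Take the smallest $l\ge0$ with $Z_{l+1}\ge x_{tot}$. The new allocation is a convex combination of $z_{\cdot,l}$ and $z_{\cdot,l+1}$ that meets the budget, with the same weights at all nodes. The new interval is $[\mu_l-P/m,\ \mu_{l+1}+P/m]$.

This takes $2(m+1)B+\tau$ rounds.

*Secant cycle.* Node $i$ measures $g_i=f_i'(y_i)$, probes $y_i+P/L_i$, and computes the slope $h_i$ of $f_i'$ between the two points. After aggregating two sums, the nodes move to

$$y_i'=y_i+\frac{\mu-g_i}{h_i},\qquad\mu=\frac{\sum_jg_j/h_j}{\sum_j1/h_j}.\tag{8}$$

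They aggregate the largest and smallest price at $y'$ and keep the narrower of the old and new brackets. This takes $2\tau+2$ rounds.

The full method spends $\tau$ rounds at $x_0$ computing the first bracket. It then repeats a block of $2\tau+2$ search cycles followed by one secant cycle. With tree aggregation, a message contains at most two aggregates and one probe announcement.

**Theorem 1:** Assume (2), and let $N=\tau+1+2(m+1)B$. The method is feasible, and from every feasible $x_0$ it satisfies

$$\|x_k-x^\star\|_1\le3Sr_0\,(3/m)^{\lfloor(k-\tau)/N\rfloor},\qquad k\ge0.\tag{9}$$

Moreover, on every instance,

$$\lim_{k\to\infty}\|x_k-x^\star\|_1^{1/k}=0.\tag{10}$$

*Proof:* Consider a search cycle. Since $|\mu_l-f_i'(y_i)|\le P$, the bisection interval contains $\phi_i(\mu_l)$. The final midpoint is within $2^{-B}P/L_i$ of this point, so

$$|f_i'(z_{i,l})-\mu_l|\le P/m.$$

The replacements in step 1 preserve this inequality, because $\mu_0\le f_i'(y_i)\le\mu_m$. They also ensure $Z_0\le x_{tot}\le Z_m$, so step 3 is well defined. The new $y_i$ lies between $z_{i,l}$ and $z_{i,l+1}$, and monotonicity puts its price in the new interval. We obtain a bracket of width $3P/m$.

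In a secant cycle, $y'$ is feasible by the choice of $\mu$. Since $\mu\in[\mu^-,\mu^+]$ and $h_i\ge L_i$, we have $|y_i'-y_i|\le P/L_i$. The width does not increase. By (3) and (7), every allocation in either kind of cycle has $\ell_1$ error at most $3SP$.

The $j$-th search cycle ends by round $\tau+jN$, since each secant cycle costs one round per search cycle in its block. This proves (9).

In particular, $P\to0$. Let $H_i=f_i''(x_i^\star)$. All points used at node $i$ in a secant cycle are within $2P/L_i$ of $x_i^\star$. At these points,

$$f_i'(x)=\mu^\star+H_i(x-x_i^\star)+o(P).$$

The two points defining $h_i$ are $P/L_i$ apart, so $h_i=H_i+o(1)$. Therefore

$$f_i'(y_i')=g_i+H_i(y_i'-y_i)+o(P)=\mu+o(P),$$

and the new width is $o(P)$. Blocks have a fixed length, so (10) follows. ∎

Thus the asymptotic factor (5) is replaced by zero, with no restriction on the starting point and no knowledge of $H$.

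*1) Example:* Take a path with common bounds $L,U$. The ratio of the extreme nonzero Laplacian eigenvalues is $\cot^2(\pi/2n)$. Tuning (4) to the bounds therefore gives a local decay exponent asymptotic to $\pi/(n\sqrt\kappa)$ per round. For fixed $\kappa$ and $m=\lceil n/\ln^2n\rceil$, the global exponent in (9) is asymptotic to $\ln n/n$. For $n=1000$ and $\kappa=100$, the heavy-ball formula gives about 7330 rounds per decimal digit, while (9) with $m=40$ gives 1764.

On well-connected graphs with small $\kappa$, the bound (9) can be weaker than those for momentum methods, although (10) still holds.

### B. Higher-Order Convergence

Now let $p\ge2$ and assume, for a known $M>0$, that

$$f_i\in C^{p+1},\qquad|f_i^{(j)}|\le M\quad(3\le j\le p+1).\tag{11}$$

Let $\nu_p(\tau)$ be the unique root $\nu>1$ of

$$\sum_{j=0}^{p-1}\nu^{-\tau-j}=1.\tag{12}$$

The next method starts a new interpolation in every round, without waiting for earlier ones to finish.

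**Theorem 2:** Assume (2) and (11), and let aggregation have latency $\tau$. There is a feasible method such that, from every feasible $x_0$,

$$\|x_k-x^\star\|_1\le C\exp\big(-c\,\nu_p(\tau)^k\big),\qquad k\ge0.$$

The constants $C,c>0$ depend only on $n,\tau,p$, the known bounds and an upper bound on $r_0$. With tree aggregation, messages contain at most $\max\{3,p\}$ numbers.

*Proof:* Differentiating the inverse function gives $|\phi_i^{(p)}|\le M'$, where $M'>0$ depends only on $L,U,M,p$. Put

$$s=\tau+p-1,\qquad K=2(1+4U/L)M'(nU)^p.$$

Choose $\epsilon_0>0$ so small that

$$K\epsilon_0^{p-1}\le(4n)^{-s},\qquad M'(3nU\epsilon_0)^{p-1}\le1/(2U).\tag{13}$$

Define

$$\epsilon_k=(4n)^{-k}\epsilon_0\quad(k<s),\qquad\epsilon_k=K\prod_{j=0}^{p-1}\epsilon_{k-\tau-j}\quad(k\ge s).$$

Then $\epsilon_{k+1}\le\epsilon_k/(4n)$ for all $k$. For $k=s-1$ this follows from (13). For $k\ge s$ it follows by induction from $\epsilon_{k+1}/\epsilon_k=\epsilon_{k+1-\tau}/\epsilon_{k+1-\tau-p}$.

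Run the method of Theorem 1 with $m=6$ until a cycle starts with $P\le L\epsilon_{s-1}/2$, and reset the clock to zero. Fix the interval

$$I=[\mu^--nU\epsilon_0,\ \mu^++nU\epsilon_0],$$

whose length is at most $3nU\epsilon_0$. Let $v_i$ be the tree degree of node $i$, with sign given by its color. Then $\sum_iv_i=0$ and $1\le|v_i|\le n-1$. From now on the nodes hold

$$x_k=\hat x_k+\epsilon_kv,$$

where $\hat x_k=y$ for $k<s$.

For $k\ge s$, node $i$ forms the polynomial $\hat\phi_i$ of degree at most $p-1$ satisfying

$$\hat\phi_i(g_{i,t})=x_{i,t},\qquad k-s\le t\le k-\tau.$$

It submits the $p$ coefficients in round $k-\tau$. All nodes then solve $\sum_i\hat\phi_i(\mu)=x_{tot}$ in $I$ and set $\hat x_{i,k}=\hat\phi_i(\mu)$. The resulting $x_k$ is feasible.

We show by induction that these steps are well defined and that

$$\|\hat x_k-x^\star\|_\infty\le\epsilon_k/2.\tag{14}$$

For $k<s$ this follows from (3). If (14) holds at all times $t<k$, then

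$$\epsilon_t/2\le|x_{i,t}-x_i^\star|\le n\epsilon_t.$$

These ranges are disjoint for different $t$, so the interpolation points are distinct. They also satisfy $|g_{i,t}-\mu^\star|\le nU\epsilon_t$ and hence lie in $I$. The interpolation remainder formula gives

$$|\hat\phi_i(\mu^\star)-x_i^\star|\le\delta:=M'(nU)^p\prod_{t=k-s}^{k-\tau}\epsilon_t=\frac{\epsilon_k}{2(1+4U/L)}.$$

By Rolle's theorem, $\hat\phi_i'$ interpolates $\phi_i'$ at $p-1$ distinct points of $I$. Thus $|\hat\phi_i'-\phi_i'|\le M'|I|^{p-1}\le1/(2U)$ on $I$, and

$$1/(2U)\le\hat\phi_i'\le2/L\quad\text{on }I.$$

The sum $\sum_i\hat\phi_i$ misses $x_{tot}$ by at most $n\delta$ at $\mu^\star$, and its slope is at least $n/(2U)$. Since $2U\delta\le nU\epsilon_0$, the equation has a unique root $\mu\in I$, with $|\mu-\mu^\star|\le2U\delta$. Hence $|\hat x_{i,k}-x_i^\star|\le(1+4U/L)\delta$, which is (14).

Finally, put $a_k=-\ln(K^{1/(p-1)}\epsilon_k)$. This sequence is positive and increasing, and $a_k=\sum_{j=0}^{p-1}a_{k-\tau-j}$ for $k\ge s$. By (12) and induction, $a_k\ge a_0\nu_p(\tau)^{k-s}$. The duration and the errors of the initial phase are bounded by (9) and can be absorbed in $C$ and $c$. ∎

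Taking $p$ measurements and then waiting for their aggregate gives order $p^{1/(\tau+p-1)}$ per round. The order above is strictly larger, since $\nu^{\tau+p-1}=1+\nu+\dots+\nu^{p-1}>p$. For example, $\nu_2(1)\approx1.618$ and $\nu_2(2)\approx1.325$.

## IV. Robustness Analysis

Loose Hessian bounds slow down (4) through $\sqrt\kappa$, but they enter the exponent of (9) only through $\ln\kappa$. With flooding, even this dependence can be removed.

**Proposition 1:** Assume (2) and allow flooding. For every integer $m\ge5$ there is a feasible method with

$$\|x_k-x^\star\|_1\le6Sr_0\,(4/m)^{\lfloor(k-D)/(D+2m+2)\rfloor},\qquad k\ge0.$$

*Proof:* Assume $r_0>0$. The nodes maintain commonly known intervals $[\underline x_i,\overline x_i]\ni x_i^\star$ of total length $w$. After $D$ rounds, (3) gives such intervals with $w=2Sr_0$.

In each cycle, the nodes select a feasible $y$ in this box by a common rule. Node $i$ probes $m+1$ equally spaced points of its interval, including the endpoints, and floods the results. The cycle takes $D+2m+2$ rounds. By (7), its errors are at most $3w$.

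Let $\delta_i=(\overline x_i-\underline x_i)/m$, and let $\psi_i$ be $\phi_i$ clipped to $[\underline x_i,\overline x_i]$. Let $\hat\psi_i$ be its piecewise linear interpolant at the measured prices, extended by constants. Both functions are nondecreasing, so $|\hat\psi_i-\psi_i|\le\delta_i$. Choose $\mu^\pm$ by a common rule with

$$\sum_i\hat\psi_i(\mu^+)=\min\Big\{x_{tot}+\frac wm,\ \sum_i\overline x_i\Big\},\qquad\sum_i\hat\psi_i(\mu^-)=\max\Big\{x_{tot}-\frac wm,\ \sum_i\underline x_i\Big\}.$$

We claim that $x_i^\star\le\hat\psi_i(\mu^+)+\delta_i$. If the minimum equals $\sum_i\overline x_i$, then $\hat\psi_i(\mu^+)=\overline x_i$ and the claim is clear. Otherwise,

$$\sum_i\psi_i(\mu^+)\ge x_{tot}=\sum_i\psi_i(\mu^\star).$$

All $\psi_i$ are nondecreasing, so this forces $\psi_i(\mu^+)\ge\psi_i(\mu^\star)=x_i^\star$ for every $i$, and the claim follows. In the same way, $x_i^\star\ge\hat\psi_i(\mu^-)-\delta_i$. These bounds define new intervals of total length at most $4w/m$. ∎

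## V. Optimality Analysis

In this section $L_i=L<U=U_i$ for all $i$. After a translation, $x_0=0$ and $x_{tot}=0$. Methods need not be feasible, and their messages and memory are unrestricted.

**Lemma 1:** Suppose two instances differ only at nodes in a set $A$, and the measurements at these nodes agree before round $T$. Then, for $i\notin A$, both $x_{i,k}$ and $g_{i,k}$ agree for $k<T+\operatorname{dist}(i,A)$.

*Proof:* By (6) and the triangle inequality, $x_{i,k}$ uses only measurements $g_{j,t}$ with $t<k$ and $t<T+\operatorname{dist}(j,A)$. The result follows by induction on $k$. ∎

### A. Uniform Linear Rates

**Theorem 3:** Suppose the graph contains two sets of $a$ nodes each, at distance at least $d\ge1$ from one another. Put

$$R=8(4d+1)\Big(1+\frac{n}{a(\kappa-1)}\Big).$$

For every method and every $k$, there are $C^\infty$ costs satisfying (2) and $r_0\le1$ such that

$$\|x_k-x^\star\|_\infty\ge\frac1{2U}R^{-\lfloor k/d\rfloor-1}.$$

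*Proof:* Call the sets $A_0,A_1$ and write $A_s=A_{s\bmod2}$. We specify instances through the functions $\phi_i$, whose slopes must lie in $[1/U,1/L]$. Put

$$\sigma=\tfrac12(1/L+1/U),\qquad\Delta=\tfrac12(1/L-1/U).$$

In instance $0$, let $\phi_i(\mu)=\sigma\mu$ on $A_0\cup A_1$ and $\phi_i(\mu)=\mu/U$ elsewhere. The sum of the slopes is $\Sigma=(a(\kappa-1)+n)/U$. Set $\theta=a\Delta/(8\Sigma)$, so that $\theta<1/16$ and $R=(4d+1)/(2\theta)$.

We construct instances $s=0,1,\dots$ and nested open intervals $J_s$ of length $R^{-s}$, starting with $J_0=(-\frac12,\frac12)$. Instance $s$, and the run of the method on it, will have three properties.

1. The optimal price is the center of $J_s$, and each $\phi_i$ is affine on $J_s$ with its original slope.
2. At most $a/2$ measurements made in $A_s$ before round $sd$ lie in $J_s$.
3. At most $a/2$ measurements made in $A_{s+1}$ before round $(s-1)d$ lie in $J_s$.

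These hold for $s=0$. Suppose they hold for $s$. By property 3, at most $a/2+2ad$ measurements made in $A_{s+1}$ before round $(s+1)d$ lie in $J_s$. Split the central part of $J_s$ of length $2\theta|J_s|$ into $4d+1$ equal open intervals. One contains at most $a/2$ of these measurements; call it $J_{s+1}$.

By property 2, some $a'\ge a/2$ nodes of $A_s$ measured no price in $J_s$ before round $sd$. Choose a smooth function $\psi$ with compact support in $J_s$, equal to one on its middle third, with $|\psi'|\le4/|J_s|$. Add $\eta\psi$ to $\phi_i$ at these $a'$ nodes. The slopes remain admissible if $|\eta|\le\Delta|J_s|/4$.

Within the middle third, this change shifts the optimal price by $-a'\eta/\Sigma$. An admissible $\eta$ can therefore produce any shift of size at most $\theta|J_s|$. Choose it to move the optimal price to the center of $J_{s+1}$. This defines instance $s+1$ and gives property 1.

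The change does not affect a measurement whose old value lies outside $J_s$. By induction on the rounds, the two runs coincide before round $sd$. By Lemma 1, they coincide on $A_{s+1}$ before round $(s+1)d$. The choice of $J_{s+1}$ now gives property 2, and the old property 2 gives the new property 3.

No modification changes the image of $J_0$ under $\phi_i$. Thus $f_i'(0)\in J_0$ for all $i$, and $r_0\le1$. Finally, take $s=\lfloor k/d\rfloor+1$. By property 2, some node of $A_s$ has $g_{i,k}\notin J_s$. Its error is at least $|J_s|/(2U)$. ∎

Let $\gamma^\star$ be the supremum of all $\gamma$ for which some method guarantees $\|x_k-x^\star\|_1\le Ce^{-\gamma k}$, with one constant $C$ for all instances satisfying (2) and $r_0\le1$.

**Corollary 1:**

(i) On every graph with $\kappa\ge n+1$, the exponent $\gamma^\star$ lies between two absolute positive multiples of $\ln(D+1)/D$. Moreover, $\gamma^\star D/\ln D\to1$ as $D\to\infty$, uniformly over these graphs and values of $\kappa$.

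(ii) On paths, for every fixed $\kappa>1$, we have $\gamma^\star n/\ln n\to1$. The method of Theorem 1 attains this limit with three numbers per message.

*Proof:* For (i), Theorem 3 with $a=1$ and $d=D$ gives $\gamma^\star\le\ln(16(4D+1))/D$. Proposition 1 gives $\gamma^\star\ge\ln(m/4)/(D+2m+2)$. Take $m=8+\lfloor D/\ln(D+1)\rfloor$.

For (ii), apply Theorem 3 to the $a=\lceil n/\ln n\rceil$ nodes at each end. Then $d\sim n$ and $\ln R\sim\ln n$. The matching method is given in the example of Section III-A. ∎

### B. Order of Convergence

**Theorem 4:** Fix a graph of diameter $D$, an integer $p\ge2$ and $M>0$. For every method there are an instance satisfying (2), (11) and $r_0\le1$, and a constant $C$, such that

$$\|x_k-x^\star\|_\infty\ge\exp\big(-C\,\nu_p(D)^k\big)\qquad\text{for all }k\ge0.$$

*Proof:* We draw the instance at random. Constants below may depend on the graph and the problem class.

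*Step 1: The random instance.* Let $\psi$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. With independent standard normal coefficients, define

$$\zeta(x)=\sum_{l\ge1}\ \sum_{|j|\le2^{l+1}}\ \sum_{r=0}^{p-1}\omega_{ljr}\,l^{-3}2^{-lp}(2^lx-j)^r\psi(2^lx-j).\tag{15}$$

Almost surely, all coefficients at level $l$ have modulus at most $l$ when $l$ is large. At each $x$, at most two values of $j$ contribute per level. Hence the series and its first $p$ derivatives converge uniformly to bounded functions.

Label two nodes at distance $D$ by $1$ and $2$, and put $\bar h=(L+U)/2$. With independent copies $\zeta_1,\zeta_2$ of $\zeta$, let

$$f_u'(x)=\bar hx+\eta\zeta_u(x)\quad(u=1,2),\qquad f_i'(x)=\bar hx\quad(i\ge3).$$

Let $E$ be the event that (2), (11), $r_0\le1$ and $\|x^\star\|_\infty\le1$ all hold. For small fixed $\eta>0$, it has positive probability.

*Step 2: What node 1 cannot know.* Let $\mathcal F_k$ be generated by $\zeta_1$ and the measurements $g_{2,t}$ with $t\le k-D$. By the induction in Lemma 1, $x_{1,k}$ and $g_{1,k}$ are $\mathcal F_k$-measurable. So are the points $x_{2,t}$ with $t\le k-D$. Define

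$$y=-x_{1,k}-(n-2)g_{1,k}/\bar h,\qquad Q_k=f_2'(y)-g_{1,k}.$$

If $x_{1,k}=x_1^\star$, then $y=x_2^\star$ and $Q_k=0$. More generally, on $E$,

$$|y-x_2^\star|+|Q_k|\le C_1|x_{1,k}-x_1^\star|.\tag{16}$$

Write $\zeta_2(x)=\langle\omega,\Psi(x)\rangle$, where $\Psi(x)\in\ell_2$ lists the basis functions in (15). Given $\zeta_1$, node 2 makes adaptively chosen linear measurements of the Gaussian sequence $\omega$. Conditioning on one measurement at a time gives the following standard fact [20]. Given $\mathcal F_k$, the variable $Q_k$ is normal, with standard deviation

$$\eta\,\operatorname{dist}\big(\Psi(y),\ \operatorname{span}\{\Psi(x_{2,t}):t\le k-D\}\big).\tag{17}$$

Let $\delta_1\le\dots\le\delta_p$ be the $p$ smallest of the numbers $\min\{1,|y-x_{2,t}|\}$ for $0\le t\le k-D$, padded with ones if needed. Suppose $|y|\le2$ and $\delta_1>0$. Choose $l\ge1$ with $2\le2^l\delta_p<4$, and let $j$ be an integer nearest to $2^ly$. Consider

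$$h(x)=\psi(2^lx-j)\prod_{t\le k-D:\ |y-x_{2,t}|<\delta_p}2^l(x-x_{2,t}).$$

The product has at most $p-1$ factors. The support of $h$ lies within distance $\frac32 2^{-l}<\delta_p$ of $y$, so $h$ vanishes at every $x_{2,t}$ with $t\le k-D$. Also,

$$|h(y)|\ge4^{-p}2^{lp}\delta_1\cdots\delta_p.$$

As a polynomial in $2^lx-j$, the product is monic with roots of modulus at most five. Hence $h(x)=\langle w,\Psi(x)\rangle$ for some $w$ with $\|w\|\le C_2l^32^{lp}$. This $w$ is orthogonal to the span in (17), so the distance there is at least $|h(y)|/\|w\|$. It is therefore at least a positive constant times

$$\sigma_k=\frac{\delta_1\cdots\delta_p}{(1+\ln(1/\delta_1))^3}.$$

The bound on the normal density now gives, for every $\varepsilon>0$,

$$\Pr\big\{|y|\le2,\ \delta_1>0,\ |Q_k|\le\varepsilon\sigma_k\big\}\le C_3\varepsilon.\tag{18}$$

The same statements hold with nodes 1 and 2 exchanged.

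*Step 3: A recursion for the errors.* Put $e_{u,t}=\min\{1,|x_{u,t}-x_u^\star|\}$ for $u=1,2$. Almost surely on $E$, all these numbers are positive. Indeed, suppose the first zero occurs at node 1 in round $k$. Then $y=x_2^\star$, $\delta_1>0$ and $Q_k=0$, which has probability zero by (18). Node 2 is symmetric.

Apply the Borel–Cantelli lemma to (18) with $\varepsilon=k^{-2}$. Fix an outcome in $E$ for which all errors are positive and, for both nodes, only finitely many of these events occur. Let

$$b_k=\max_{u\in\{1,2\},\ t\le k}\ln(1/e_{u,t}).$$

For large $k$ there are two cases. In the first,

$$C_1|x_{1,k}-x_1^\star|\ge\tfrac12\min_{t\le k-D}e_{2,t},$$

so $\ln(1/e_{1,k})\le b_{k-D}+O(1)$.

In the second case, (16) gives $|y|\le2$ and $\min\{1,|y-x_{2,t}|\}\ge e_{2,t}/2$ for all $t\le k-D$. Among any $i$ such indices, one is at most $k-D-i+1$. Consequently,

$$\ln(1/\delta_i)\le b_{k-D-i+1}+\ln2.$$

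Furthermore, $C_1|x_{1,k}-x_1^\star|\ge|Q_k|>k^{-2}\sigma_k$.

In both cases, and for both nodes,

$$\ln\frac1{e_{u,k}}\le\sum_{j=0}^{p-1}b_{k-D-j}+3\ln(1+b_{k-1})+2\ln k+O(1).\tag{19}$$

This first gives $b_k\le(p+3)b_{k-1}+O(\ln k)$, and hence $\ln(1+b_k)=O(k)$. Now put $\nu=\nu_p(D)$ and $\Gamma_k=\max_{t\le k}\nu^{-t}b_t$. By (12) and (19),

$$\Gamma_k\le\Gamma_{k-1}+O(k\nu^{-k}).$$

The increments are summable, so $b_k\le C\nu^k$ for all $k$. ∎

Theorems 2 and 4 show that $\nu_p(D)$ is the optimal order on every graph. It is attained with flooding in general, and with at most $\max\{3,p\}$ numbers per message on trees.

## VI. Further Applications

Suppose the nodes must agree on a scalar $\mu$ minimizing $\sum_iF_i(\mu)$, where $1/U_i\le F_i''\le1/L_i$. The dual problem is (1), with $f_i$ the convex conjugate of $F_i$ and $x_{tot}=0$. Measuring $f_i'(x)$ amounts to minimizing $F_i(\mu)-x\mu$ locally, as in dual decomposition.

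The optimal price $\mu^\star$ is the desired decision, and $|g_{i,k}-\mu^\star|\le U_i|x_{i,k}-x_i^\star|$. With one local minimization per round, Theorem 1 therefore gives global superlinear convergence of all local decisions. Theorem 2 applies when the conjugates satisfy (11).

## VII. Conclusions

For scalar resource allocation, the heavy-ball factor is not a limit of the problem. One derivative evaluation per round suffices for feasible, global and superlinear convergence. Under known higher-derivative bounds, the optimal order depends on the graph only through its diameter.

Two questions remain open. We have not determined the best uniform linear rate on general graphs when $\kappa$ is small relative to $n$. We also do not know whether the order $\nu_p(D)$ can be attained on every graph with messages of bounded length.
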